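# SHORT PROOFS OF THE WORST-CASE LOWER BOUNDS FOR POLYAK'S MOMENTUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Heavy-ball momentum can worsen the worst-case guarantee of a gradient method on smooth non-convex functions, even after the step size is tuned. Anonymous (2027) proved this through a sharp lower bound for the stochastic heavy-ball method (SHB), with companion bounds for the best iterate of the deterministic method (HB) and for Signum. We give short, self-contained proofs of all three, with no loss in constants, parameter ranges or dimension. For SHB, a telescoping identity and one concavity observation cover every step size, under a weaker condition on the horizon. For HB, an explicit objective replaces smooth interpolation and gives a bound at every finite horizon.

## 1 INTRODUCTION

The heavy-ball method (Polyak, 1964) accelerates gradient descent on ill-conditioned quadratics, and its momentum buffer is now part of optimizers such as Signum (Bernstein et al., 2018) and Muon (Jordan et al., 2024). On general smooth functions the comparison can reverse. Anonymous (2027) proves lower bounds for these methods that, in suitable parameter ranges, exceed the upper bounds for the same methods without momentum.

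These comparisons depend on constants and, for SHB, on a lower-order term. They must also hold for every step size. The original proofs meet both demands by long case analyses, most of which we show to be avoidable.

### 1.1 Summary of Our Contributions

We take the SHB bound, Theorem 4.1 of Anonymous (2027), as the main theorem. We also reprove their Theorems 4.4 and 5.1, which carry the other separations. No proof below relies on a result of that paper.

- **SHB (Section 3.1).** We show that the mean trajectory either has a large sum of squares before time $T$ or a negligible one afterwards. This one lemma treats small, large and unstable step sizes together. The step size is then eliminated by completing a square.
- **HB (Section 3.2).** We write down the hard function, a tilted Huber well whose center follows a helix. Its smoothness follows from the chain rule.
- **Signum and Muon (Sections 4 and 5).** We keep the original instances and shorten their analysis.

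### 1.2 Related Work

The closest work is Anonymous (2027), and we know of no other proofs of its theorems. The same separations are announced by Kim & Yun (2026), of which we have seen only the abstract. From Anonymous (2027) we take the noisy quadratic for SHB and the comparison with an infinite horizon. We also take the helical trajectory and three step-size regimes for HB, and the two quadratic instances for Signum, including the invariant-interval argument for cycles.

Computing the stationary variance of SHB through a Lyapunov equation is standard (Can et al., 2019; Mohammadi et al., 2019). Our quadratic form $V$ is the associated observability Gramian, written as a sum of two squares.

Rotating heavy-ball trajectories on explicit functions appear in Goujaud et al. (2025), and Huber functions are classical worst cases (Drori & Teboulle, 2014). Starting a prescribed trajectory from rest by adding a coordinate is an idea of Anonymous (2027) and Pasechnyuk-Vilensky & Takáč (2026), also used by Hernanz (2026). Those three works implement it through interpolation inequalities, whereas we use a cutoff function.

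## 2 PRELIMINARIES

**Notation.** We write $a_+=\max\{a,0\}$ and set $\mathrm{sign}(0)=0$. For $\beta\in[0,1)$ and a horizon $T\ge1$, let

$$\varepsilon=1-\beta,\qquad r=\frac{1-\beta}{1+\beta},\qquad c=\frac{1+\beta^2}{1-\beta^2}=\frac{r+r^{-1}}2,\qquad \ell=\log(4T).$$

Symbols introduced in an appendix are local to it.

### 2.1 Problem Settings

A function is $L$-smooth if its gradient is $L$-Lipschitz in the Euclidean norm. The class $\mathcal F_L(\Delta)$ consists of the $L$-smooth $f:\mathbb R^d\to\mathbb R$ with $f(0)-\inf f\le\Delta$. The class $\mathcal I_\sigma$ consists of the pairs $(f,g)$ with $f\in\mathcal F_L(\Delta)$ and $g$ an unbiased gradient oracle of variance at most $\sigma^2$. Each query uses fresh randomness.

### 2.2 Algorithms

Every method starts from $x_0=0$, $m_0=0$ and updates $m_{t+1}=\beta m_t+g_t$, where $g_t$ is the oracle's answer at $x_t$. SHB sets $x_{t+1}=x_t-\eta m_{t+1}$, that is,

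$$x_{t+1}=x_t-\eta g_t+\beta(x_t-x_{t-1}),\qquad x_{-1}=x_0. \tag{1}$$

HB is SHB with exact gradients. Signum sets $x_{t+1}=x_t-\eta\,\mathrm{sign}(m_{t+1})$. Muon acts on matrices and replaces the sign by $UV^\top$, where $U\Sigma V^\top$ is a compact SVD of the buffer. We consider Signum and Muon with exact gradients.

### 2.3 Worst-Case Performance

A lower bound requires one hard instance for each step size, and for SHB we may rescale it. Let $\phi$ be $1$-smooth in at most $d$ variables, with $\phi(x_0)-\inf\phi\le D$. Put $\alpha^2=LD/\Delta$. Then

$$f(x)=L\alpha^{-2}\phi(x_0+\alpha x)$$

lies in $\mathcal F_L(\Delta)$, with any extra coordinates ignored. Scale the oracle like the gradient. SHB on $f$ with step $\eta/L$ then reproduces SHB on $\phi$ from $x_0$ with step $\eta$. Squared gradient norms and the noise variance are multiplied by $\Delta L/D$.

## 3 SGD VS SHB

### 3.1 Averaged Squared Gradient Norm Lower Bound for SHB

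Define

$$M=\frac{\sigma^2}{2\Delta L},\qquad \Psi=1-\frac{2M}{r}+4MT,\qquad \Lambda=\sqrt\Psi+\frac{1+\beta^2}{1-\beta^2}-\frac M2 .$$

**Theorem 3.1.** *Let $d\ge1$ and $\beta\in[0,1)$, and suppose that*

$$T\ge\max\{4\ell/\varepsilon,\ 16M\ell^2\}. \tag{2}$$

*Then $\Lambda\ge2$, and SHB satisfies*

$$\inf_{\eta>0}\sup_{(f,g)\in\mathcal I_\sigma}\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|_2^2\ \ge\ \frac{\Delta L}{T}\Big(\Lambda-\frac1T\Big)\ \ge\ \frac{\Delta L}{T}\Big(1-\frac1{2T}\Big)\Lambda>0 .$$

*Condition (2) holds whenever*

$$T\ge\max\Big\{32,\ 56M\log^2\big(400(1+M)\big),\ \frac6\varepsilon\log\frac{112}\varepsilon\Big\}. \tag{3}$$

The proof is in Appendix A. Theorem 4.1 of Anonymous (2027) is the second bound under (3).

Tuned SGD has the guarantee $\frac{\Delta L}{T}(1+\sqrt{1+4MT})$ (Ghadimi & Lan, 2013). The SHB bound therefore exceeds it for large $T$ whenever $c-M/2>1$.

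### 3.2 Best-Iterate Lower Bound for HB

**Theorem 3.2.** *There is an absolute constant $C$ such that, for all $d\ge4$, $\beta\in[5/6,1)$ and $T\ge1$, HB satisfies*

$$\inf_{\eta>0}\sup_{f\in\mathcal F_L(\Delta)}\min_{0\le t<T}\|\nabla f(x_t)\|_2^2\ \ge\ \frac{\Delta L}{4(1-\beta)T+C(1-\beta)^{-6}} .$$

The proof is in Appendix B. Multiplying by $T$ and taking the lower limit gives $\Delta L/(4(1-\beta))$, which is Theorem 4.4 of Anonymous (2027). The corresponding constant for gradient descent is the smaller number $3\sqrt3\,\Delta L/4$ (Rotaru et al., 2024).

## 4 SIGNGD VS SIGNUM

**Theorem 4.1.** *Let $d\ge1$, $\beta\in[0,1)$ and $T\ge20+1/(1-\beta)$. Then Signum satisfies*

$$\inf_{\eta>0}\sup_{f\in\mathcal F_L(\Delta)}\frac1T\sum_{t=0}^{T-1}\|\nabla f(x_t)\|_1\ \ge\ \sqrt{\frac{\Delta Ld}{T}\Big(\frac78+\frac5{12\sqrt{1-\beta}}\Big)} .$$

The proof is in Appendix C. This is Theorem 5.1 of Anonymous (2027), stated there for $\beta>0.64$. For $\beta>0.863$ it exceeds the SignGD guarantee $\sqrt{2\Delta Ld/T}$.

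## 5 IMPLICATIONS FOR SPECGD VS MUON

Appendix C uses only the functions $\frac L2\|x+u\mathbf 1\|_2^2$. As Anonymous (2027) observes, these transfer to Muon. On $\frac L2\|X+uI\|_{\mathrm F}^2$, the iterates and buffers stay diagonal. For a diagonal matrix, $UV^\top$ is the entrywise sign and the nuclear norm is the $\ell_1$-norm of the diagonal. Hence Theorem 4.1 holds for Muon on $d\times d$ matrices, with the nuclear norm in place of the $\ell_1$-norm.

## 6 DISCUSSION

The table records what each part of our argument replaces.

| Bound | Anonymous (2027) | This paper |
|---|---|---|
| SHB | Chebyshev polynomials and separate estimates for four step-size ranges | One dichotomy (Lemma A.1) |
| SHB | Three infinite sums found by elimination | One telescoping identity and its stationary limit (Lemma A.2) |
| SHB | Uniqueness and location of the minimizing step size | Completing a square |
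| HB | Interpolation theorems and trigonometric sums over all pairs of iterates | An explicit function (Lemma B.1) |
| HB | An auxiliary sequence defined by a transcendental equation | A ramp and a cutoff |
| Signum | Derivative analysis of a transcendental function and a three-branch minimization | $x\coth x<1+x^2/3$ and two squares |

We have not tried to optimize the term $C(1-\beta)^{-6}$ in Theorem 3.2.

## 7 CONCLUSION

All three lower bounds follow from explicit objectives and elementary inequalities. The shorter arguments also relax the horizon condition for SHB and make the HB bound non-asymptotic.

## A PROOF OF THEOREM 3.1

### A.1 Proof Sketch

We run SHB on a noisy quadratic. If the mean trajectory alone does not give the bound, its tail beyond time $T$ is tiny. An energy identity then bounds the objective by an explicit function of the step size, up to this tail.

### A.2 Setup and Preliminary Reductions

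Condition (3) implies (2). Indeed, using $2\log x\le x$,

$$\ell=\log\frac{112}\varepsilon+\log\frac{\varepsilon T}{28}\le\frac{\varepsilon T}6+\frac{\varepsilon T}{56}\le\frac{\varepsilon T}4,$$

and, when $M>0$,

$$\ell=\log(400M)+2\log\frac{\sqrt{T/M}}{10}\le\Big(\frac17+\frac1{10}\Big)\sqrt{T/M}\le\frac14\sqrt{T/M}.$$

Now assume (2). Then $T\ge4$, $\ell\ge2$, $2/r\le T$ and $M\le T$. Hence

$$\Psi\ge1+3MT\ge\Big(1+\frac M2\Big)^2,\qquad 2\le\Lambda\le2\sqrt{MT}+\frac2{1-\beta^2}\le\frac T\ell . \tag{4}$$

Fix $\eta>0$. Take $\phi(x)=x^2/2$, $x_0=1$ and $g_t=x_t+\xi_t$, where the $\xi_t$ are independent and uniform on $\{\pm\sqrt M\}$. Then

$$x_{t+1}=(1+\beta-\eta)x_t-\beta x_{t-1}-\eta\xi_t,\qquad x_{-1}=x_0=1. \tag{5}$$

By Section 2.3 with $D=1/2$, it suffices to prove

$$2S\ge\Lambda-\frac1T,\qquad\text{where } S=\sum_{t=0}^{T-1}\mathbb E x_t^2 .$$

The mean $y_t=\mathbb Ex_t$ solves (5) without noise. Let $\lambda,\mu$ be the roots of $z^2-(1+\beta-\eta)z+\beta$, with $|\lambda|\ge|\mu|$. They satisfy $\lambda\mu=\beta$ and $(1-\lambda)(1-\mu)=\eta$.

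### A.3 Tail Bound

**Lemma A.1.** *If $\sum_{t=0}^{T-1}y_t^2\le T/(2\ell)$, then $|\lambda|<1$ and $\sum_{t\ge T}y_t^2\le1/(3T)$.*

*Proof.* Put $\delta=1/(4T^2)$ and $q=\delta^{1/T}$. Since $\sum_{t\ge T}q^t\le T\delta/(1-\delta)\le1/(3T)$, the tail bound follows once $y_t^2\le q^t$ for all $t\ge T$.

The recursion gives $y_t-\lambda y_{t-1}=(1-\lambda)\mu^t$, so

$$y_t=\lambda^t+(1-\lambda)\sum_{j=1}^t\lambda^{t-j}\mu^j .$$

We use the following observation. If $(k_t)$ is positive and concave with $k_0=1$, then $k_t^{1/t}$ is non-increasing, because $\log k_t$ is concave and vanishes at $0$.

Suppose first that $|\lambda|=|\mu|=\sqrt\beta<1$. Then $|y_t|\le(1+2t)\beta^{t/2}$. For $t\ge T$, the observation and (2) give

$$|y_t|^{2T/t}\le(1+2T)^2e^{-\varepsilon T}\le9T^2(4T)^{-4}\le\delta .$$

Otherwise the roots are real, $0\le\mu/\lambda<1$, $|\mu|<1$ and $1-\lambda=\eta/(1-\mu)>0$. Therefore

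$$\frac{y_t}{\lambda^t}=1+(1-\lambda)\sum_{j=1}^t(\mu/\lambda)^j$$

is concave and at least $1$. So $|y_t|^{1/t}$ is non-increasing and at least $|\lambda|$. Since $\delta\ell<\log2$,

$$\sum_{t=0}^{T-1}q^t\ge\int_0^Tq^t\,dt=\frac{(1-\delta)T}{2(\ell-\log2)}>\frac T{2\ell}\ge\sum_{t=0}^{T-1}y_t^2 .$$

Thus $y_t^2<q^t$ for some $1\le t<T$. By monotonicity this persists for all later $t$, and $\lambda^2<q<1$. □

### A.4 Energy Identity

**Lemma A.2.** *If $|\lambda|<1$, there is $w>0$ such that*

$$4\sum_{t\ge0}y_t^2=\frac1w+w+2c, \tag{6}$$

$$4S\ge\frac1w+\Psi w+2c-M-Mr^2w^2-4\sum_{t\ge T}y_t^2 . \tag{7}$$

*Proof.* Let $\eta'=2(1+\beta)-\eta=(1+\lambda)(1+\mu)>0$ and $w=\eta/(r\eta')$, so that

$$\frac{2(1+\beta)}{\eta}=1+\frac1{rw},\qquad\frac{2(1+\beta)}{\eta'}=1+rw .$$

Define

$$V(a,b)=\frac1{2\varepsilon}\left[\frac{(a-\beta b)^2}{\eta}+\frac{(a+\beta b)^2}{\eta'}\right],\qquad\text{so that}\quad 4V(1,1)=\frac1w+w+2c .$$

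Write (5) in two ways:

$$\begin{aligned}x_{t+1}-\beta x_t&=(x_t-\beta x_{t-1})-\eta x_t-\eta\xi_t,\\ x_{t+1}+\beta x_t&=-(x_t+\beta x_{t-1})+\eta'x_t-\eta\xi_t .\end{aligned}$$

Square these, divide by $\eta$ and $\eta'$ respectively, add, and take expectations. The cross terms sum to $-4\,\mathbb Ex_t^2$. Since $\eta+\eta'-4=-2\varepsilon$ and $\eta+\eta^2/\eta'=2\varepsilon w$, we obtain

$$\mathbb EV(x_{t+1},x_t)=\mathbb EV(x_t,x_{t-1})-\mathbb Ex_t^2+Mw . \tag{8}$$

Without noise, (8) and $y_t\to0$ give $V(y_n,y_{n-1})=\sum_{t\ge n}y_t^2$. The case $n=0$ is (6). With noise, put $e_t=x_t-y_t$ and sum (8):

$$S=V(1,1)+MTw-\sum_{t\ge T}y_t^2-\mathbb EV(e_T,e_{T-1}). \tag{9}$$

It remains to bound the last term. The sequence $e_t$ solves (5) with zero initial data. Hence $e_t=\sum_{j=1}^th_j\xi_{t-j}$, where the impulse response $h_j$ decays geometrically and $h_0=0$. Its second moments therefore converge, and

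$$\mathbb EV(e_t,e_{t-1})=M\sum_{j=1}^tV(h_j,h_{j-1})$$

increases to its limit.

Applying (8) to $e_t$ gives $\mathbb Ee_t^2\to Mw$. Multiplying its recursion by $e_t$ gives $\mathbb Ee_te_{t-1}\to(1-\frac\eta{1+\beta})Mw$. Consequently,

$$\mathbb E(e_t-\beta e_{t-1})^2\to Mw\Big(\varepsilon^2+\frac{2\beta\eta}{1+\beta}\Big),\qquad\mathbb E(e_t+\beta e_{t-1})^2\to Mw\Big(\varepsilon^2+\frac{2\beta\eta'}{1+\beta}\Big).$$

Using $4\beta/(1-\beta^2)=1/r-r$, we conclude that

$$4\,\mathbb EV(e_T,e_{T-1})\le Mw\Big[r\Big(2+rw+\frac1{rw}\Big)+\frac2r-2r\Big]=M\Big(1+\frac{2w}r+r^2w^2\Big).$$

Substituting into (9) gives (7). □

### A.5 Completion of the Proof

We may assume $2S<\Lambda$. Then $\sum_{t=0}^{T-1}y_t^2\le S\le T/(2\ell)$ by (4), so both lemmas apply. By (6),

$$w\le\frac{2T}\ell+\frac4{3T}-2\le T .$$

Put $p=w\sqrt\Psi$. Then $1/w+\Psi w=2\sqrt\Psi+(p-1)^2/w$, and (4) gives $Mr^2w^2\le p^2/(3T)$. Now (7) yields

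$$4S-2\Lambda\ \ge\ \frac1T\Big[(p-1)^2-\frac{p^2}3-\frac43\Big]=\frac1T\Big[\frac23\Big(p-\frac32\Big)^2-\frac{11}6\Big]\ \ge\ -\frac2T .$$

This is the first inequality of Theorem 3.1. The others follow from $\Lambda\ge2$. □

## B PROOF OF THEOREM 3.2

### B.1 Proof Sketch

By Section 2.3, it suffices to find, for each $\eta$ and $T$, a $1$-smooth $\phi$, a starting point $x_0$ and $G>0$ with

$$\min_{0\le t<T}\|\nabla\phi(x_t)\|_2\ge G,\qquad\phi(x_0)-\inf\phi\le(4\varepsilon T+C\varepsilon^{-6})\,G^2 . \tag{10}$$

Scalar examples cover small and large steps. For intermediate steps, one coordinate slides down a gentle slope and turns the center of a well in two other coordinates. The iterate circles this well, so its gradient stays large.

### B.2 Small and Large Step Sizes

If $\eta\le4\varepsilon^2$, take $\phi(x)=-x+\frac12(x-4\varepsilon T)_+^2$ and $x_0=0$. Each step has length at most $\eta/\varepsilon\le4\varepsilon$, so $\phi'(x_t)=-1$ for $t<T$. The gap is $4\varepsilon T+\frac12$.

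If $\eta\ge2(1+\beta)$, take $\phi(x)=x^2/2$ and $x_0=1$. Then $|x_{t+1}|\ge(1+\beta)|x_t|-\beta|x_{t-1}|$, so $|x_t|$ is non-decreasing by induction. The gap is $\frac12$.

In both cases (10) holds with $G=1$.

### B.3 Intermediate Step Sizes

Assume $4\varepsilon^2\le\eta\le2(1+\beta)$, and identify $\mathbb R^2$ with $\mathbb C$. Define $\theta\in(0,\pi/2]$ by $\eta=2(1+\beta)(1-\cos\theta)$, and set

$$\tau=\frac{2\varepsilon}{\sqrt\eta}\le1,\qquad v=\sqrt{\tau\eta},\qquad a=\frac{2\varepsilon\sin\theta}\eta,\qquad k=\frac{\theta\sin\theta}\eta,\qquad s=\frac{\varepsilon(k+\tau)}v .$$

On $(0,\pi/2]$ we have $\theta\sin\theta\le2(1-\cos\theta)$ and $\theta^2\le3(1-\cos\theta)$. Since $\beta\ge5/6$, it follows that

$$a^2\le k\le\frac6{11},\qquad\theta\le\sqrt\eta,\qquad2\varepsilon\le v\le\sqrt\eta,\qquad s\le1 . \tag{11}$$

Let $H(u)=|u|^2/4$ for $|u|\le5/4$, and $H(u)=\frac58|u|-\frac{25}{64}$ otherwise. Its gradient is the projection of $u/2$ onto the disc of radius $5/8$. On $\mathbb C\times\mathbb R$, define

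$$\Phi(w,z)=H\big(w-\gamma(z)\big)-sz,\qquad\gamma(z)=ia\,e^{i\theta z/v}.$$

**Lemma B.1.** *The function $\Phi$ is $0.99$-smooth. The helix $h_t=(e^{it\theta},vt)$, $t\in\mathbb Z$, satisfies the HB recursion on $\Phi$. With $G^2=(1+\tau^3)/4$, we have $\|\nabla\Phi(h_t)\|_2\ge G$ and $sv\le4\varepsilon G^2$.*

*Proof.* Since $a\theta=2\varepsilon k$, (11) gives $|\gamma'|=2\varepsilon k/v\le k$ and $|\gamma''|=k\theta/\sqrt\eta\le k$. The gradient is

$$\nabla\Phi(w,z)=\big(p,\,-\langle p,\gamma'(z)\rangle-s\big),\qquad p=\nabla H(w-\gamma(z)).$$

The map $(w,z)\mapsto w-\gamma(z)$ is $\sqrt{1+k^2}$-Lipschitz, and so is $p\mapsto(p,-\langle p,\gamma'(z)\rangle)$ for fixed $z$. Also $\nabla H$ is $\frac12$-Lipschitz and bounded by $\frac58$. Hence $\nabla\Phi$ is Lipschitz with constant at most

$$\frac{1+k^2}2+\frac{5k}8\le\frac{479}{484}<0.99 .$$

At $h_t$ we have $w-\gamma(z)=(1-ia)e^{it\theta}$, whose squared modulus is at most $17/11<25/16$. Moreover $\gamma'(vt)=-(2\varepsilon k/v)e^{it\theta}$. Therefore

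$$\nabla\Phi(h_t)=\Big(\frac{1-ia}2e^{it\theta},\,-\frac{\varepsilon v}\eta\Big)=\frac{(1+\beta)h_t-h_{t+1}-\beta h_{t-1}}\eta ,$$

which is the HB recursion. The squared norm is at least $\frac14+\varepsilon^2v^2/\eta^2=G^2$.

Finally, $\tau-\tau^3\le2/(3\sqrt3)<5/11$, so $sv=\varepsilon(k+\tau)\le\varepsilon(1+\tau^3)$. □

### B.4 Completion of the Proof

We must still make the function bounded below and start the helix from rest. For the latter, we alter the gradient near the starting point and use a fourth coordinate to leave that neighborhood in one step.

Write $X=(w,z,y)\in\mathbb R^4$ and $X_0=(h_0,0)$. Let $b=-\frac\beta\eta(h_0-h_{-1},0)$. By (11), $\|b\|_2\le\sqrt{2/\eta}\le1/\varepsilon$. Fix a $C^\infty$ function $\chi:\mathbb R^4\to[0,1]$ supported in the open unit ball, with $\chi(0)=1$, and put

$$P(X)=\langle b,X-X_0\rangle\,\chi\Big(\frac{X-X_0}R\Big).$$

Then $\nabla P(X_0)=b$, $|P|\le R/\varepsilon$ and $\|\nabla^2P\|=O(1/(\varepsilon R))$. Let $\delta=1/200$. Choose $R=C_0/\varepsilon$, with an absolute constant $C_0\ge4$ large enough that $P$ is $\delta$-smooth. Define

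$$\phi(X)=\Phi(w,z)+\frac\delta2(z-vT)_+^2+\frac\delta2\Big(\frac R{\delta\eta}-y\Big)_+^2+P(X).$$

The two middle terms involve different coordinates, so $\phi$ is smooth with constant $0.99+2\delta=1$.

Run HB from rest at $X_0$. The term $-\eta b$ supplies the missing momentum $\beta(h_0-h_{-1})$, so $X_1=(h_1,R)$. On the half-space $y\ge R$, we have $\nabla P=0$ and $\partial_y\phi\le0$. By induction, $y_t$ is non-decreasing and $X_t=(h_t,y_t)$ for $t\le T$.

Lemma B.1 now gives $\|\nabla\phi(X_t)\|_2\ge G$ for $1\le t<T$. At $t=0$, we have $|\partial_y\phi|=R/\eta\ge1\ge G$.

Since $H\ge0$ and $-sz+\frac\delta2(z-vT)_+^2\ge-svT-\frac{s^2}{2\delta}$,

$$\phi(X_0)-\inf\phi\le\frac12+\frac{R^2}{2\delta\eta^2}+svT+\frac1{2\delta}+\frac R\varepsilon\le4\varepsilon TG^2+O(\varepsilon^{-6}).$$

The implied constant is absolute and $G^2\ge1/4$, so (10) holds. □

## C PROOF OF THEOREM 4.1

### C.1 Proof Sketch

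We reduce to a scalar quadratic. A distant starting point gives a bound that does not depend on $\beta$. Whenever that bound falls short, a periodic orbit supplies the rest.

### C.2 Two Scalar Bounds

On $f(x)=\frac L2\|x+u\mathbf 1\|_2^2$, all coordinates move together. Measure $x+u\mathbf 1$ and $\eta$ in units of $\sqrt{\Delta/(Ld)}$. Each coordinate then follows

$$m_{t+1}=\beta m_t+y_t,\qquad y_{t+1}=y_t-\eta\,\mathrm{sign}(m_{t+1}),\qquad m_0=0 .$$

We have $\|\nabla f(x_t)\|_1=\sqrt{\Delta Ld}\,|y_t|$, and $f\in\mathcal F_L(\Delta)$ when $|y_0|\le\sqrt2$. Fix $\eta$, and let $A$ be the supremum of $\frac1T\sum_{t=0}^{T-1}|y_t|$ over these starting points.

**Lemma C.1.** *If $A<1/\sqrt2$, then $A\ge\frac1{\eta T}+\frac{T-1}{2T}\eta$.*

*Proof.* Since $|y_t|\ge y_0-t\eta$, the hypothesis forces $(T-1)\eta\ge\sqrt2$. Given the earlier signs, $m_t$ is affine in $y_0$ with positive slope. So, for all but finitely many $y_0\in(0,\sqrt2]$, each of the first $T$ steps has length $\eta$. For such $y_0$,

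$$|y_{t-1}|+|y_t|\ge\max\{\eta,\ 2y_0-(2t-1)\eta\}=\eta+2(y_0-t\eta)_+ .$$

Sum over $1\le t<T$ and add $y_0$. The trapezoidal rule overestimates the integral of the convex function $(y_0-t\eta)_+$, so

$$2\sum_{t=0}^{T-1}|y_t|\ge(T-1)\eta+y_0^2/\eta .$$

Let $y_0\to\sqrt2$. □

**Lemma C.2.** *Let $\beta>0$, and let $n$ be a positive integer with $rn^2\le3$. If $y_0=\eta n/2$, then*

$$\frac1T\sum_{t=0}^{T-1}|y_t|\ge\eta n\Big(\frac14-\frac n{32T}\Big).$$

*Proof.* By scaling, take $\eta=1$. Let

$$D=\sum_{i=0}^{n-1}\beta^{n-1-i}\Big(\frac n2-i\Big)=\frac{1+\beta^n}{\varepsilon^2}\Big(\frac{1-\beta^n}{1+\beta^n}-\frac{n\varepsilon}2\Big).$$

Pairing $i$ with $n-i$ for $i\ge1$ shows that $D\le n/2$. Also $D>0$, because $\beta\le e^{-2r}$ and $x\coth x<1+x^2/3$ give

$$\frac{1-\beta^n}{1+\beta^n}\ge\tanh(nr)>\frac{nr}{1+n^2r^2/3}\ge\frac{nr}{1+r}=\frac{n\varepsilon}2 .$$

Suppose the iterate is at $n/2$ with buffer $m\in[-D,0]$, as it is initially. As long as it moves left, the $j$-th new buffer equals

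$$\beta^j\Big[m+\sum_{i=0}^{j-1}\beta^{-1-i}\Big(\frac n2-i\Big)\Big].$$

The bracket first increases and then decreases in $j$. So positivity for $1\le j\le n$ need only be checked at the endpoints, where the expression equals $\beta m+n/2>0$ and $\beta^nm+D\in(0,D]$. The iterate therefore reaches $-n/2$ in $n$ steps, with buffer in $(0,D]$. This mirrors the starting condition, so the sweeps repeat.

Thus $|y_t|=\zeta(t)$, where $\zeta(t)=|n/2-(t\bmod n)|$. This function is convex between consecutive integers and largest at $0$. Hence

$$\sum_{t=0}^{T-1}\zeta(t)\ge\int_0^T\zeta\ge\frac{Tn}4-\frac{n^2}{32}.$$

The last step holds because $\int_0^u(\zeta-n/4)$ is $n$-periodic in $u$, with minimum $-n^2/32$ at $u=3n/4$. □

### C.3 Completion of the Proof

Put $s=\sqrt\varepsilon$, $B=\frac78+\frac5{12s}$ and $G=\sqrt{B/T}$. We must show $A\ge G$, so suppose $A<G$. From $T\ge20+s^{-2}\ge8/s$ we get $G^2\le\frac7{160}+\frac5{96}<\frac1{10}$.

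Let $N=G/\eta$ and $\kappa=19/40\le\frac{T-1}{2T}$. Lemma C.1 gives $N/B+\kappa/N<1$. Hence $N>\kappa$ and

$$B>\frac{N^2}{N-\kappa}\ge\max\Big\{4\kappa,\ \frac{3N+9\kappa}4\Big\},$$

where the last bounds restate $(N-2\kappa)^2\ge0$ and $(N-3\kappa)^2\ge0$. The first gives $s^2<1/6$, and the second gives $N<\frac5{9s}-\frac{31}{120}$.

Choose $n=\lceil25N/6\rceil$. Then $n<\frac{125}{54s}<\frac7{3s}$, and so

$$rn^2<\frac{49}{9(2-s^2)}<3,\qquad\frac nT<\frac7{24},\qquad\frac{\eta n}2<\Big(\frac{25}{12}+\frac1{2\kappa}\Big)G<4G<\sqrt2 .$$

The starting point of Lemma C.2 is therefore admissible, and

$$A\ge\eta n\Big(\frac14-\frac7{768}\Big)\ge\frac6{25}\eta n\ge\eta N=G .$$

This contradicts $A<G$. □
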